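\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\op}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bdiag}{bdiag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Restoration Guarantee\\
for Low Rank Patch Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

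\begin{document}
\maketitle

\begin{abstract}
Patch-based inpainting fills in missing pixels by asking groups of similar
patches to form low rank matrices. Cai, Choi, Li and Yin showed that nuclear
norm minimization restores an $N\times N$ image from a number of random pixels
of order $K^{-1}\nu r\log^2N$, where $K$ is the number of groups, $r$ is the
sum of their ranks, and $\nu$ is an incoherence parameter. We give a short,
self-contained proof of their theorem, with no dual certificate and no matrix
concentration inequality. It combines greedy coordinate descent with one scalar
Chernoff bound, and exact and stable restoration follow from the same
inequality. The proof also strengthens the theorem. Incoherence is not needed,
one sample set works for all low rank images at once, and the root mean square
error is at most a constant multiple of the noise level.
\end{abstract}

\section{Introduction}

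Image inpainting asks for the missing pixels of an image, given the others. The
observed pixels alone say nothing about the missing ones, so every method rests
on a model of what images look like. One successful model is self-similarity: a
patch of a natural image tends to resemble many other patches of the same image
\cite{Buades}. When similar patches are stored as the columns of a matrix, that
matrix is close to having low rank, and penalizing its singular values is an
effective way to restore images and videos \cite{Gu,Ji}.

Cai, Choi, Li and Yin \cite{CCLY} gave a guarantee for this approach. They fix
$K$ groups of patches, observe $m$ random pixels of an $N\times N$ image, and
minimize the sum of the nuclear norms of the $K$ patch matrices subject to the
observations. Under an incoherence condition, they show that restoration is
exact without noise, and stable with noise, once $m$ is of the order of the
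average rank of a group times $\log^2N$. Their proof constructs an approximate
dual certificate. It takes eight lemmas, four of which are Bernstein estimates
in different norms, and a further argument for noisy data.

This paper proves the same theorem, with the same sample size and probability,
by a more elementary route. The only random quantity that we estimate is the
number of samples falling in a fixed set of pixels, and the only matrix
inequality that we quote is H\"older's.

\subsection{Key observation and overview of related works}

It suffices to show that the restoration error, which has small nuclear norm in
the patch domain, cannot be large on the image and small on the samples. Greedy
coordinate descent approximates any such image $x$ by images $g_0,g_1,\ldots$
with two properties: there are only $N^{O(t)}$ possibilities for $g_t$, and the
errors $\|x-g_t\|_\infty$ have a controlled sum of squares. By the first
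property and a union bound, each level set of each $g_t$ receives at least half
its expected number of samples, up to a loss of $O(t\log N)$. By the second,
these losses have a small total when we integrate over the levels of $x$. The
argument is related to earlier work as follows.

\begin{itemize}
\item \textit{Dual certificates.} The proof in \cite{CCLY} uses the golfing
scheme of Gross \cite{Gross}, with two auxiliary norms of the kind used by Chen
and Chi \cite{ChenChi} for Hankel matrices. Recent work on Hankel completion
also proceeds through a certificate \cite{LiLuYou}. We know of no other proof
of the theorem of \cite{CCLY}.

\item \textit{Bases of small spectral norm.} Such bases are incoherent with
every low rank matrix, an observation that Gross \cite{Gross} credits to
Y.-K.~Liu. This is why we can drop incoherence. The shortest certificate
argument that we know treats these bases \cite{GLFBE,Gross}. Adapting it to
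patch matrices would avoid the auxiliary norms. It would still need the
operator Bernstein inequality, a near isometry on the tangent space, a
certificate built from independent batches, and a perturbation argument for
inexact certificates and noise. It would also bring in the logarithm of the
matrix size, which grows with $K$. None of these occurs below. Liu \cite{Liu}
avoids certificates by proving a restricted isometry property through chaining,
but needs six logarithmic factors.

\item \textit{Descent and counting.} The closest work in method is that of
Burstein, Iosevich and Krause \cite{BIK1,BIK2}. The principle that one
potential pays for the greedy corrections at all scales, after which one takes
a union bound over the records of corrections, is theirs. They use a smooth
$L^q$ potential for Bourgain's $\Lambda(p)$ theorem, and relative entropy for
the restricted isometry property of subsampled Fourier matrices. They also note
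that a bound with a squared logarithm needs less bookkeeping
\cite[Remark~1.5]{BIK2}. Those theorems concern scalar orthogonal systems, and
we do not invoke them. We carry the principle over to matrices with a Schatten
norm potential, and we use integer steps and one integration in place of a grid
of amplitude levels. For earlier uses of multiscale approximation and of greedy
algorithms in sampling problems, see \cite{HavivRegev} and \cite{Temlyakov},
respectively.
\end{itemize}

\subsection{Organization and notation of paper}

Section~\ref{sec:model} states the model, the theorem of \cite{CCLY}, and a
stronger theorem that implies it. Section~\ref{sec:proof} contains the whole
proof, and Section~\ref{sec:conclusion} lists some remaining questions.

An image is a real function on $\Omega=\{0,\ldots,N-1\}^2$, with the usual
inner product and norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The image
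$e_\omega$ equals $1$ at the pixel $\omega$ and $0$ elsewhere, and $\{|x|>s\}$
stands for $\{\omega\in\Omega:|x(\omega)|>s\}$. Logarithms are natural.

For matrices, $\inp{X}{Y}=\tr(Y^TX)$. The Schatten norm $\|X\|_{S_p}$ is the
$\ell_p$ norm of the singular values of $X$. The cases $p=1,2,\infty$ are
written $\nuc{X}$, $\fro{X}$, $\op{X}$. H\"older's inequality
(see \cite[Theorem~2.8]{Simon}) states that, whenever the product
$Z_1\cdots Z_l$ is defined and square,
\begin{equation}\label{eq:holder}
|\tr(Z_1\cdots Z_l)|\le\prod_{i=1}^l\|Z_i\|_{S_{p_i}}
\qquad\text{if } p_i\in[1,\infty]\text{ and }\sum_{i=1}^l\frac1{p_i}=1.
\end{equation}

\section{Model and main results}\label{sec:model}

We work in the setting of \cite{CCLY}. The columns of the patch matrix $\cH(z)$
are the $n\times n$ patches of the image $z$. Patches that cross the boundary
are discarded, or completed by periodic or symmetric extension, so each entry
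of $\cH(z)$ is a copy of one pixel. Fix possibly overlapping groups
$\Omega_1,\ldots,\Omega_K\subseteq\Omega$ of $N_p$ patch positions each. Let
$\cH(z)|_{\Omega_k}$ be the corresponding $n^2\times N_p$ submatrices, and
collect them in the block diagonal matrix
\[
\cG(z)=\bdiag\big(\cH(z)|_{\Omega_1},\ldots,\cH(z)|_{\Omega_K}\big),
\qquad\text{so that}\qquad
\nuc{\cG(z)}=\sum_{k=1}^K\nuc{\cH(z)|_{\Omega_k}}.
\]
Let $c_\omega$ be the number of nonzero entries of $\cG(e_\omega)$, that is,
the number of copies of the pixel $\omega$.

The sample $\Lambda=\{k_1,\ldots,k_m\}$ consists of $m$ independent uniform
draws from $\Omega$, and $\cP_\Lambda(z)=\sum_{i=1}^mz(k_i)e_{k_i}$, with
repeated draws counted. Let $z^*$ be the true image. Given exact data
$y=\cP_\Lambda(z^*)$, one solves
\begin{equation}\label{prob:exact}
\min_z\ \nuc{\cG(z)}\quad\text{subject to}\quad\cP_\Lambda(z)=y.
\end{equation}
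Given noisy data with $\|\cP_\Lambda(z^*)-y\|_2\le\sqrt m\,\delta$, one solves
\begin{equation}\label{prob:noise}
\min_z\ \nuc{\cG(z)}\quad\text{subject to}\quad
\|\cP_\Lambda(z)-y\|_2\le\sqrt m\,\delta.
\end{equation}
Write $\cG(z^*)=U\Sigma V^T$ for the compact singular value decomposition (SVD)
assembled from those of the blocks. The hypotheses of \cite{CCLY} are the
following.

\begin{assump}\label{assump}\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item The block $\cH(z^*)|_{\Omega_k}$ has rank $r_k<\min\{n^2,N_p\}$, and
$r=r_1+\cdots+r_K>0$.
\item For every $\omega$, no row or column of $\cH(e_\omega)$ has more than
four nonzero entries.
\item $\max_\omega c_\omega\le M\min_\omega c_\omega$.
\item The rows of $U$ have squared norm at most $\nu r/(Kn^2)$, and the rows of
$V$ have squared norm at most $\nu r/(KN_p)$.
\end{enumerate}
\end{assump}

\begin{rmk}\label{rmk:rank}
Conditions (b) and (c) do not involve $z^*$. From (a) and (d) we need only one
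consequence. The squared norms of the $n^2$ rows of $U$ in block $k$ add up to
$r_k$, so $r_k\le\nu r/K$ for every $k$. Hence the number $\rho=\nu r/K$
satisfies $\rho\ge1$ and $r\le K\rho$.
\end{rmk}

\begin{thm}[{Cai, Choi, Li and Yin \cite[Theorem~2.3]{CCLY}}]\label{thm:original}
Let Assumption~\ref{assump} hold, let $m\le N^2$, and let $n^2/N^2$ and
$N_p/N^2$ lie in $[c_s,C_s]$ with $c_s>0$. There are a constant $C$ depending
only on $c_s$ and an absolute constant $\widetilde C$ such that, if
\[
m\ge CMK^{-1}\nu r\log^2N,
\]
then each of the following has probability at least $1-4|\Omega|^{-4}$:
\begin{enumerate}
\item problem \eqref{prob:exact} has $z^*$ as its only solution;
\item every solution $z$ of \eqref{prob:noise} satisfies
$\|z-z^*\|_2\le\widetilde C\,(MKN^2\max\{n^2,N_p\})^{1/2}\delta$.
\end{enumerate}
\end{thm}

We prove it in the following stronger form, where $\rho$ bounds the average
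rank of a group.

\begin{thm}\label{thm:main}
Let $N\ge2$ and $n^2,N_p\ge c_sN^2$ with $c_s>0$, and let {\rm(b)} and
{\rm(c)} of Assumption~\ref{assump} hold. Suppose that $\rho\ge1$ and
\begin{equation}\label{eq:m}
2\cdot10^6\,c_s^{-2}M\rho\log^2N\le m\le N^2.
\end{equation}
With probability at least $1-2|\Omega|^{-4}$, the following hold simultaneously
for all images $z^*$ with $\rank\cG(z^*)\le K\rho$:
\begin{enumerate}
\item problem \eqref{prob:exact} with $y=\cP_\Lambda(z^*)$ has $z^*$ as its
only solution;
\item whenever $\|\cP_\Lambda(z^*)-y\|_2\le\sqrt m\,\delta$, every solution $z$
of \eqref{prob:noise} satisfies $\|z-z^*\|_2\le12\sqrt M\,N\delta$.
\end{enumerate}
\end{thm}

By Remark~\ref{rmk:rank}, the choice $\rho=\nu r/K$ gives
Theorem~\ref{thm:original} with $C=2\cdot10^6c_s^{-2}$ and $\widetilde C=12$.
(For $N=1$ that theorem asserts nothing.) These constants, which we have not
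optimized, are valid for all $K$ and $M$. The factor
$(K\max\{n^2,N_p\})^{1/2}$ has disappeared from the error bound, so the root
mean square error per pixel is at most $12\sqrt M\,\delta$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.
Note that $M\ge1$, and that $c_s\le1$ because $N_p\le N^2$.

\medskip
\noindent\textit{The sampling basis.}
As in \cite{CCLY}, put $B_\omega=c_\omega^{-1/2}\cG(e_\omega)$. These matrices
have disjoint supports and unit Frobenius norm, so the map
\[
\cA(x)=\sum_{\omega\in\Omega}x(\omega)B_\omega
\]
preserves inner products. The zero-one matrix $E=\cG(e_\omega)$ has at most
four ones in each row and column, so the Cauchy--Schwarz inequality gives
$\|Ev\|_2^2\le4\sum_{i,j}E_{ij}v_j^2\le16\|v\|_2^2$. Counting the entries of
the blocks gives $c_s^2KN^4\le Kn^2N_p=\sum_\alpha c_\alpha\le MN^2c_\omega$.
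Therefore
\[
\op{B_\omega}^2\le\frac{16}{c_\omega}\le\beta:=\frac{16M}{c_s^2KN^2}.
\]
Fix the even integer $q=2\lceil2\log N\rceil$, which satisfies $q\ge4$,
$N^{4/q}\le e$ and $q-1\le6\log N$. Let $p=q/(q-1)$. Since
$\|B_\omega\|_{S_q}^q\le\op{B_\omega}^{q-2}\fro{B_\omega}^2$, we have
\begin{equation}\label{eq:L}
(q-1)\|B_\omega\|_{S_q}^2\le L:=(q-1)\beta^{1-2/q}.
\end{equation}

\subsection{Exact recovery}

The first lemma reduces the theorem to one inequality about the sample. Its
opening step is the standard estimate on the error of nuclear norm
minimization; compare \cite{RFP}.

\begin{lem}\label{lem:reduction}
Suppose that
\begin{equation}\label{eq:sampling}
\frac{\|x\|_2^2}{N^2}\le\frac{18}{m}\sum_{i=1}^mx(k_i)^2
+\frac{400\log N}{m}\,L\|\cA(x)\|_{S_p}^2
\qquad\text{for all }x\in\RR^\Omega.
\end{equation}
If $\rank\cG(z^*)\le K\rho$ and $\nuc{\cG(z^*+h)}\le\nuc{\cG(z^*)}$, then
\begin{equation}\label{eq:error}
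\frac{\|h\|_2^2}{N^2}\le\frac{36M}{m}\sum_{i=1}^mh(k_i)^2.
\end{equation}
In particular, $z^*$ is the only solution of \eqref{prob:exact}.
\end{lem}

\begin{proof}
Let $H=\cG(z^*)=U\Sigma V^T$ have rank $r$. Put
$x(\omega)=\sqrt{c_\omega}\,h(\omega)$ and $X=\cG(h)=\cA(x)$. Let
$X_0=(I-UU^T)X(I-VV^T)$ have compact SVD $U_0\Sigma_0V_0^T$. Since $U^TU_0=0$
and $V^TV_0=0$, we have $\op{UV^T+U_0V_0^T}\le1$, and so
\[
\nuc{H}\ge\nuc{H+X}\ge\inp{UV^T+U_0V_0^T}{H+X}
=\nuc{H}+\inp{UV^T}{X}+\nuc{X_0}.
\]
Thus $\nuc{X_0}\le\sqrt r\,\fro{X}$. The matrix $X-X_0$ is an orthogonal
projection of $X$ and has rank at most $2r$, so
$\nuc{X-X_0}\le\sqrt{2r}\,\fro{X}$. Adding the two bounds gives
$\nuc{X}^2\le6K\rho\fro{X}^2$.

Let $\theta=6K\rho\beta N^2=96c_s^{-2}M\rho\ge1$. H\"older's inequality for
the singular values gives $\|X\|_{S_p}\le\nuc{X}^{1-2/q}\fro{X}^{2/q}$, and
$\fro{X}=\|x\|_2$. Hence
\[
L\|X\|_{S_p}^2\le(q-1)\Big(\frac{\theta}{N^2}\Big)^{1-2/q}\|x\|_2^2
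\le6e\,\theta\log N\,\frac{\|x\|_2^2}{N^2}.
\]
As $400\cdot6e\cdot96<10^6$, condition \eqref{eq:m} makes the last term of
\eqref{eq:sampling} at most half of the left side. Therefore
$\|x\|_2^2/N^2\le(36/m)\sum_ix(k_i)^2$, and \eqref{eq:error} follows from
Assumption~\ref{assump}(c). Finally, if $z^*+h$ is also feasible for
\eqref{prob:exact}, then $h(k_i)=0$ for all $i$, and \eqref{eq:error} forces
$h=0$.
\end{proof}

It remains to show that \eqref{eq:sampling} holds with probability at least
$1-2N^{-8}$.

\medskip
\noindent\textit{Greedy approximation.}
For $w\in\RR^\Omega$ define
\[
\phi(w)=\frac{1}{2L}\|\cA(w)\|_{S_q}^2,
\]
and let $\nabla\phi(w)$ be the image formed by the partial derivatives
$\partial_\omega\phi(w)$. Note that $\nabla\phi(0)=0$. The next lemma is a case
of the classical smoothness of Schatten norms \cite{TJ,BCL}. For even $q$ it
has a short proof, which we include.

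\begin{lem}\label{lem:smooth}
For all $w\in\RR^\Omega$, $\omega\in\Omega$ and $s\in\RR$,
\[
\phi(w+se_\omega)\le\phi(w)+s\,\partial_\omega\phi(w)+s^2/2.
\]
\end{lem}

\begin{proof}
Let $Z_s=\cA(w)+sB_\omega$. By Taylor's formula, it is enough to show that
$s\mapsto\|Z_s\|_{S_q}^2$ is smooth with second derivative at most $2L$. If
$Z_{s_0}=0$ for some $s_0$, this function is $(s-s_0)^2\|B_\omega\|_{S_q}^2$,
and \eqref{eq:L} applies. Otherwise
$f(s)=\|Z_s\|_{S_q}^q=\tr\big((Z_s^TZ_s)^{q/2}\big)$ is a positive polynomial.
By the product rule, $f''$ is a sum of $q(q-1)$ traces, in each of which two of
the $q$ factors are replaced by $B_\omega$ or $B_\omega^T$. By
\eqref{eq:holder}, each trace is at most $f^{1-2/q}\|B_\omega\|_{S_q}^2$. Since
$u\mapsto u^{2/q}$ is concave,
\[
(f^{2/q})''\le\frac2q\,f^{2/q-1}f''\le2(q-1)\|B_\omega\|_{S_q}^2\le2L.\qedhere
\]
\end{proof}

Let $W_t$ be the set of all sums of $t$ images of the form $je_\omega$, where
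$\omega\in\Omega$ and $j$ is an integer with $1\le|j|\le2N$. Then $W_0=\{0\}$
and $|W_t|\le(4N^3)^t\le N^{5t}$.

\begin{lem}\label{lem:greedy}
Let $x\in\RR^\Omega$ satisfy $L\|\cA(x)\|_{S_p}^2=m$. There are $T\ge0$ and
$w_t\in W_t$, $0\le t\le T$, whose errors $\eps_t=\|x-\nabla\phi(w_t)\|_\infty$
satisfy
\[
\eps_T\le1\qquad\text{and}\qquad\sum_{t<T}\eps_t^2\le\frac{4m}{3}.
\]
\end{lem}

\begin{proof}
We run coordinate descent on $F(w)=\phi(w)-\inp{x}{w}$. Here $F(0)=0$. Since
$\inp{x}{w}=\inp{\cA(x)}{\cA(w)}$, inequality \eqref{eq:holder} gives
\[
F(w)\ge\frac{1}{2L}\|\cA(w)\|_{S_q}^2-\|\cA(x)\|_{S_p}\|\cA(w)\|_{S_q}
\ge-\frac L2\|\cA(x)\|_{S_p}^2=-\frac m2.
\]
Start from $w_0=0$, and stop as soon as $\eps_t\le1$. While $\eps_t>1$, choose
a pixel $\omega$ at which $d=x(\omega)-\partial_\omega\phi(w_t)$ has absolute
value $\eps_t$. Let $j$ be an integer nearest to $d$, and set
$w_{t+1}=w_t+je_\omega$. By Lemma~\ref{lem:smooth},
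\[
F(w_t)-F(w_{t+1})\ge jd-\frac{j^2}{2}=\frac{d^2-(j-d)^2}{2}
\ge\frac{\eps_t^2-1/4}{2}\ge\frac38\,\eps_t^2.
\]
The total decrease is at most $m/2$. So the process stops at some time $T$, and
$\sum_{t<T}\eps_t^2\le4m/3$. Since $m\le N^2$, every step has
$1\le|j|\le\sqrt{4m/3}+1/2\le2N$, which shows that $w_t\in W_t$.
\end{proof}

\noindent\textit{Counting level sets.}
For $S\subseteq\Omega$, let $\mu(S)=|S|/N^2$ and
$\hat\mu(S)=\#\{i:k_i\in S\}/m$. The next lemma is the only place where
randomness is used.

\begin{lem}\label{lem:count}
With probability at least $1-2N^{-8}$, for all $t\ge0$, $w\in W_t$ and $u>0$,
the set $S=\{|\nabla\phi(w)|>u\}$ satisfies
\begin{equation}\label{eq:count}
\mu(S)\le2\hat\mu(S)+\frac{30\,t\log N}{m}.
\end{equation}
\end{lem}

\begin{proof}
The inequality is trivial for $S=\emptyset$, which covers the case $t=0$. The
level sets of one image are nested, so at most $N^2$ distinct ones are
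nonempty. For each $t\ge1$ there are thus at most $N^{5t+2}\le N^{7t}$ sets to
consider, and this family does not depend on $\Lambda$. For a fixed set $S$,
independence gives
\[
\mathbb{E}\,e^{-m\hat\mu(S)}=\big(1-(1-e^{-1})\mu(S)\big)^m\le e^{-m\mu(S)/2}.
\]
If \eqref{eq:count} fails, then $e^{m\mu(S)/2-m\hat\mu(S)}>N^{15t}$. By
Markov's inequality, this has probability at most $N^{-15t}$. The total failure
probability is at most $\sum_{t\ge1}N^{-8t}\le2N^{-8}$.
\end{proof}

\noindent\textit{Verification of \eqref{eq:sampling}.}
Assume the event of Lemma~\ref{lem:count}, and let $x\ne0$ be arbitrary. Both
sides of \eqref{eq:sampling} are homogeneous of degree two, so we may scale $x$
to have $L\|\cA(x)\|_{S_p}^2=m$. Take $w_t$ and $\eps_t$ from
Lemma~\ref{lem:greedy}. Given $s\ge1$, let $\tau$ be the first index with
$\eps_\tau\le s$. Then
\[
\tau\le\sum_{t<T}\mathbf 1_{\{s<\eps_t\}}
\qquad\text{and}\qquad
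\{|x|>3s\}\subseteq\{|\nabla\phi(w_\tau)|>2s\}\subseteq\{|x|>s\}.
\]
Apply \eqref{eq:count} to the middle set when $s\ge1$, and use $\mu\le1$ when
$s<1$. For every $s>0$ we obtain
\[
\mu\{|x|>3s\}\le\mathbf 1_{\{s<1\}}+2\hat\mu\{|x|>s\}
+\frac{30\log N}{m}\sum_{t<T}\mathbf 1_{\{s<\eps_t\}}.
\]
Now multiply by $2s$ and integrate over $s>0$. Since
$\int_0^\infty2s\,\mathbf 1_{\{s<a\}}\,ds=a^2$ for $a\ge0$, the result is
\[
\frac{\|x\|_2^2}{9N^2}\le1+\frac2m\sum_{i=1}^mx(k_i)^2
+\frac{30\log N}{m}\sum_{t<T}\eps_t^2
\le\frac2m\sum_{i=1}^mx(k_i)^2+1+40\log N.
\]
As $9(1+40\log N)\le400\log N$ for $N\ge2$, this proves \eqref{eq:sampling}.
Because $N^{-8}=|\Omega|^{-4}$, Lemma~\ref{lem:reduction} now gives the first
assertion of Theorem~\ref{thm:main}.

\subsection{Noise case}

We stay on the same event. Let $z$ solve \eqref{prob:noise}, and put $h=z-z^*$.
Since $z^*$ is feasible, $\nuc{\cG(z)}\le\nuc{\cG(z^*)}$, so \eqref{eq:error}
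applies. Also $\|\cP_\Lambda(h)\|_2\le2\sqrt m\,\delta$ by the triangle
inequality. If the pixel $\omega$ is drawn $m_\omega$ times, then
\[
\sum_{i=1}^mh(k_i)^2=\sum_\omega m_\omega h(\omega)^2
\le\sum_\omega m_\omega^2h(\omega)^2=\|\cP_\Lambda(h)\|_2^2\le4m\delta^2.
\]
Hence $\|h\|_2^2\le144MN^2\delta^2$. This completes the proof of
Theorem~\ref{thm:main}, and with it that of Theorem~\ref{thm:original}. \qed

\section{Conclusion and future works}\label{sec:conclusion}

Both parts of the guarantee of \cite{CCLY} follow from the sampling inequality
\eqref{eq:sampling}. That inequality does not mention the true image, which is
why the result is uniform and needs no incoherence. Its proof uses only that
the matrices $B_\omega$ are orthonormal and have small spectral norm. The
restoration method is unchanged, and we refer to \cite{CCLY} for numerical
experiments.

Two restrictions of the original theorem remain. The patches must be comparable
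in size to the image, and the groups must be fixed before the pixels are drawn.
In practice the patches are small and the groups are estimated from the
observed pixels, so a guarantee for that setting would be useful. It is also
natural to ask whether the finer counting in \cite{BIK2} can replace one factor
$\log N$ in \eqref{eq:m} by $\log(2M\rho)$.

\end{document}
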